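\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\fh}{\hat f}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Making Low-Leverage Kernel Smoothers Robust through\\ Sign Descent with Annealed and Adaptive Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression and kernel gradient flow are linear smoothers, and are therefore sensitive to outliers. We ask whether they can be made robust without losing accuracy, for every signal and at every noise level. We first give an example where convex losses with a ridge penalty, $\ell_\infty$ regularization, and kernel sign gradient descent all lose a factor of nearly $n$ in squared error.

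We then close this gap for every symmetric smoother with eigenvalues in $[0,1]$ and at least one effective degree of freedom, provided its leverages are below a constant divided by a logarithm. Bounds on the noise scale, the outlier rate and the size of the signal are assumed known. For independent symmetric noise with any fixed fraction of inliers, sign descent with annealed step sizes and early stopping has the in-sample risk that the smoother has on clean data, up to a squared logarithm. For outliers with independent random positions, adversarial values and any fixed rate below $1/2$, sign descent with adaptive step sizes has, with high probability, an error within a constant factor of the error of the smoother on data whose noise has been clipped by an oracle. Both methods apply the smoother a polylogarithmic number of times.

As a consequence, the bound of Krieg and Ullrich for $L^2$ recovery from random function values, in a separable reproducing kernel Hilbert space with finite trace, still holds when each value is corrupted with a fixed probability below $1/2$.
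\end{abstract}

\section{Introduction}
Kernel ridge regression, KRR, and early-stopped kernel gradient flow, KGF, both multiply the response vector by a smoother matrix. This makes them fast and gives an exact formula for their risks, but it also lets a single outlier move the fit arbitrarily far. \citet{allerbo2023} proposed two robust alternatives: kernel regression with an $\ell_\infty$ penalty on the coefficients, K$\ell_\infty$R, and early-stopped kernel sign gradient descent, KSGD. In the experiments of that paper, KSGD is much faster than other robust methods and about as accurate.

For the non-robust pair, there is a strong guarantee. Adapting an argument of \citet{ali2019}, \citet{allerbo2023} shows that the in-sample risk of KGF is at most $1.69$ times that of KRR, for every kernel matrix, signal and noise level. The natural goal is a comparison of the same kind for robust regression: a fast method whose risk \emph{with} outliers is comparable to the risk of KRR or KGF \emph{without} them.

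The theory of robust kernel regression mostly concerns convex Lipschitz losses, combined with a ridge penalty \citep{steinwart2011,chinot2020,kalogridis2026} or with early stopping \citep{lin2016}; see also \citet{paik2025} for general comparisons between the two forms of regularization. These works give rates over classes of functions for a given noise distribution. They do not follow the accuracy of KRR as the noise on the good observations tends to zero. In that regime the error of KRR is mainly bias, which can be concentrated on a few observations, where it is hard to tell from outliers.

Small noise is better understood in finite dimensions. \citet{kane2017} recover univariate polynomials with any outlier rate below $1/2$, and \citet{diakonikolas2021} recover noiseless linear models exactly. \citet{dorsi2021} allow a vanishing fraction of inliers in well-specified linear models with symmetric noise. The work closest to ours is that of \citet{chen2021}, who treat responses that are corrupted at random positions. They prove lower bounds for convex M-estimators, and introduce a reweighting of the observations under a spectral constraint, which also applies to kernels and which, in a sum-of-squares version, reaches breakdown point $1/2$. Their dimension-free bounds contain a term that is proportional to the norm of the signal and decays as a small fixed power of $n$, even when there is no noise.

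In this paper, we obtain the desired comparison by changing the step sizes of sign descent. Section \ref{sec:review} reviews linear smoothers, and Section \ref{sec:limit} shows that the existing methods do not suffice. Sections \ref{sec:anneal} and \ref{sec:adapt} treat symmetric and adversarial outliers, respectively, and Section \ref{sec:new} treats predictions on new data.

The contributions can be summarized as follows. Except in the last item, the results are in-sample, and the positive ones require small leverages and known bounds on the noise scale, the outlier rate and the signal.
\begin{itemize}
\item For independent symmetric noise, we show that annealed sign descent with early stopping has the clean-data risk of any given smoother, up to a squared logarithm, for every signal. The outliers may be the majority. We give an example where the fixed points of the same iteration, like K$\ell_\infty$R and KSGD, are worse by a factor of nearly $n$.
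\item For outliers with random positions, arbitrary values and rate below $1/2$, we show that sign descent with adaptive step sizes matches the smoother on oracle-clipped data up to a factor that depends only on that rate. This includes the noiseless case.
\item For random designs, we deduce the usual $L^2$ bound for KRR at all noise levels, plus a contamination term that is proportional to the noise variance. We also extend the sampling theorem of \citet{krieg2021} to corrupted function values.
\end{itemize}
The proofs are collected in Appendix \ref{sec:proofs}.

\section{Review of Kernel Regression as Linear Smoothing}
\label{sec:review}
We observe $y=f+\xi\in\R^n$, $n\geq2$, where $f=(f_0(x_i))_{i=1}^n$ is an arbitrary signal and $\xi$ is noise. Let $K$ be the kernel matrix. The in-sample predictions of KRR and KGF are $Sy$, with
\[
S=K(K+\lambda I)^{-1}\qquad\text{and}\qquad S=I-\exp(-tK),
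\]
respectively. More generally, by a \emph{smoother} we mean any nonzero symmetric matrix $S$ with $0\preceq S\preceq I$ that does not depend on $y$. We use three quantities, the bias, the degrees of freedom and the largest leverage:
\[
b:=\|(I-S)f\|,\qquad d:=\Tr(S^2),\qquad h:=\max_i\,(S^2)_{ii}\leq\max_i S_{ii}.
\]
Here $\|\cdot\|$ denotes the Euclidean norm, or the operator norm for matrices. If the noise is centered with covariance $\sigma^2I$, then
\begin{equation}
\label{eq:risk}
\E\|Sy-f\|^2=b^2+\sigma^2d.
\end{equation}
This is the benchmark for the robust methods.

The two robust methods of \citet{allerbo2023} predict $K\hat\alpha$. K$\ell_\infty$R minimizes $\frac12\|y-K\alpha\|_{K^{-1}}^2+\lambda\|\alpha\|_\infty$, where $\|v\|_{K^{-1}}^2=v^\top K^{-1}v$, and KSGD iterates
\[
\hat\alpha_{k+1}=\hat\alpha_k+\eta_k\sgn(y-K\hat\alpha_k),\qquad\hat\alpha_0=0.
\]
We write $[r]_\tau:=\min(|r|,\tau)\sgn(r)$ for a sign step whose length is $\tau$, shortened if necessary so that it does not overshoot. Such functions act element-wise on vectors, and $\circ$ is the element-wise product. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

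\section{Limitations of Convex Losses and Common Step Sizes}
\label{sec:limit}
For K$\ell_\infty$R and KSGD, every gross outlier receives a coefficient of the largest size in use. Coefficients that are large enough to fit one localized feature of the signal are therefore also given to all outliers. Proposition \ref{thm:lower} shows how much this can cost.

\begin{prop}
\label{thm:lower}
Let $m\geq2$, $N\geq100m$, $n=Nm$ and $a=10m^2/\sqrt n$. Split the observations into $N$ blocks of size $m$, and let $K_{ij}=\one\{i,j\text{ in the same block}\}+a\one\{i=j\}$. Let $f$ be the indicator of the first block, so that $\|f\|^2=m$. Let $\xi$ vanish on the first block, and let its other entries be independent and equal to $0$, $Y$ and $-Y$ with probabilities $\frac34$, $\frac18$ and $\frac18$, where $Y>\sqrt m$.
\begin{itemize}
\item[(a)] The KRR smoother with $\lambda=a\sqrt m$ has $h\leq2/m$, $d\geq1$ and $b^2\leq100m^4/n$.
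\item[(b)] Let the weights $U_i$ either all equal one, or be independent of each other and of $\xi$ and uniform on $[0,1]$. With probability at least $1-2N(15/16)^m$, we have $\|K\hat\alpha-f\|^2>m/4$ simultaneously for
\begin{itemize}
\item[(i)] all minimizers of $\sum_iU_i\ell(y_i-(K\alpha)_i)+\frac\lambda2\alpha^\top K\alpha$, for all $\lambda>0$ and all convex $\ell:\R\to\R$ with a minimum at $0$,
\item[(ii)] all K$\ell_\infty$R solutions, for all $\lambda>0$,
\item[(iii)] all KSGD iterates with nonnegative step sizes that sum to less than $Y/(2m)$.
\end{itemize}
\end{itemize}
\end{prop}
Since part \emph{(b)} is simultaneous, choosing the loss or the tuning from the data does not help. For $m$ of order $\log n$, KRR on clean data has squared error $O(\log^4n/n)$, while the methods in part \emph{(b)} are within a factor of four of predicting zero. Unlike the lower bound of \citet{chen2021}, this one uses only symmetric outliers.

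\section{Annealed Sign Descent with Early Stopping}
\label{sec:anneal}
In this section, the noise variables are independent and symmetric, and
\begin{equation}
\label{eq:inlier}
\Pp(|\xi_i|\leq\sigma)\geq q,\qquad i=1,\dots,n,
\end{equation}
for some $\sigma>0$ and $q\in(0,1]$. They need not be identically distributed, and no moments are required.

Let $M\geq\max(\|f\|,\sigma)$, and draw independent weights $U_i$, uniform on $[0,1]$, once and independently of the data. \emph{Annealed sign descent} is the iteration
\begin{equation}
\label{eq:asd}
\fh_{k+1}=S\big(\fh_k+U\circ[y-\fh_k]_{\tau_k}\big),\qquad\fh_0=0,\qquad\tau_k=4M(1-q/16)^k,
\end{equation}
stopped at the first index $k^*$ with $\tau_{k^*}<2\sigma$. For the KRR smoother, it can be written as
\[
\hat\alpha_{k+1}=\hat\alpha_k+(K+\lambda I)^{-1}\big(U\circ[y-K\hat\alpha_k]_{\tau_k}-\lambda\hat\alpha_k\big),
\]
so one matrix factorization serves all iterations. Smoothing clipped residuals is a classical device \citep{huber1981,cox1983,oh2007}, as are geometrically decreasing steps \citep{goffin1977}. What is new in Theorem \ref{thm:anneal} is the comparison with Equation \ref{eq:risk}.

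\begin{thm}
\label{thm:anneal}
Let $S$ be a smoother with $d\geq1$, and let $\xi$ have independent symmetric entries that satisfy Equation \ref{eq:inlier}. If $h\log(nM/\sigma)\leq cq^2$, then $k^*\leq Cq^{-1}\log(2M/\sigma)$ and
\[
\E\|\fh_{k^*}-f\|^2\leq\frac C{q^2}\left(b^2\log^2\Big(2+\frac b{q\sigma}\Big)+\sigma^2d\right).
\]
\end{thm}

The proof compares Equation \ref{eq:asd} to the same iteration with the signal removed. By symmetry, that iteration is centered, and we show that it stays below the current threshold at every observation. The two iterations move apart by at most $b$ per step, and there are only logarithmically many steps.

\begin{remark}
Early stopping is essential. For the KRR smoother and a frozen threshold $\tau$, a fixed point satisfies $\lambda\hat\alpha=U\circ[y-K\hat\alpha]_\tau$, and is thus a weighted Huber estimator of type \emph{(i)} in Proposition \ref{thm:lower}. In that example, take $m=\lceil C\log N\rceil$, $q=3/4$, $M=\sqrt m$ and $\sigma=1/n$. Then the early-stopped iterate has risk $O(\log^6n/n)$, whereas with high probability every fixed point, for every $\tau$, has squared error above $m/4$.
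\end{remark}
\begin{remark}
The value of $\sigma$ enters only through the stopping time, so a single run gives the estimates for all noise levels. The random weights make the iterates depend continuously on the signs of the noise, which is what allows us to use Gaussian concentration. For a related use of symmetry and Lipschitz dependence on the noise in unpenalized regression, see \citet{lei2018}.
\end{remark}

\section{Sign Descent with Adaptive Step Sizes}
\label{sec:adapt}
We now drop the symmetry. Let $O\subseteq\{1,\dots,n\}$ be a random set whose membership indicators are independent, with
\begin{equation}
\label{eq:outlier}
\Pp(i\in O)\leq\tfrac12-\gamma\quad\text{for all }i,\qquad\text{and}\qquad|\xi_i|\leq\sigma\quad\text{for }i\notin O,
\end{equation}
where $\gamma\in(0,\frac12]$ and $\sigma\geq0$. Nothing else is assumed about $\xi$, which may be chosen by an adversary who knows $f$ and $O$.

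We give each observation its own step size. The steps should be long where the current error is large, but the residuals cannot be used as step sizes, since they are largest at the outliers. We therefore restrict the step sizes to profiles that the smoother can produce, and require that the residuals support at least half of the profile.

Let $\mathcal W$ be the set of positive semi-definite $n\times n$ matrices with trace one. For a residual vector $r$ and a scale $R>0$, define the concave function
\begin{equation}
\label{eq:Q}
Q_R(W):=\sum_{i=1}^n\min\left((SWS)_{ii},\ \frac{4(|r_i|-\sigma)_+^2}{R^2}\right),\qquad W\in\mathcal W.
\end{equation}
Fix $M\geq\|f\|$ and an integer $J\geq0$, and set $\theta=\gamma^2/100$ and $\eta=\gamma\theta^2/32$. Starting at $\fh_0=0$, \emph{adaptive sign descent} repeats the following three steps, with $r=y-\fh_k$.
\begin{enumerate}
\item For each $R\in\{2M,M,\dots,2^{1-J}M\}$, find $W_R\in\mathcal W$ with
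\begin{equation}
\label{eq:approx}
Q_R(W_R)\geq\max_{W\in\mathcal W}Q_R(W)-\gamma/2.
\end{equation}
Call $R$ accepted if $Q_R(W_R)\geq1/2$.
\item For the largest accepted $R$, set $\omega_i=R\sqrt{(SW_RS)_{ii}}$. If no scale is accepted, set $R=0$ and $\omega=0$.
\item With $\Pi_M$ denoting the projection onto the Euclidean ball of radius $M$, update
\begin{equation}
\label{eq:ssd}
\fh_{k+1}=\Pi_MS\big(\fh_k+[r]_{2\sigma}+\eta\,\omega\circ\sgn(r)\big).
\end{equation}
\end{enumerate}

\begin{thm}
\label{thm:adapt}
Let $S$ be any smoother, and let $O$ be as in Equation \ref{eq:outlier}. With probability at least $1-2n\exp(-c\gamma^4/h)$ over $O$, the following holds simultaneously for all $M$, $J$ and $k$, all $f$ with $\|f\|\leq M$, and all $\xi$ with $|\xi_i|\leq\sigma$ outside $O$:
\begin{equation}
\label{eq:main}
\|\fh_k-f\|\leq\frac C{\gamma^7}\,\big\|S\big(f+[\xi]_{2\sigma}\big)-f\big\|+(1-c\gamma^7)^kM+2^{2-J}M.
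\end{equation}
\end{thm}
The last two terms decay geometrically in $k$ and $J$. The first is, up to a constant, the error of the smoother after an oracle has clipped the noise at $2\sigma$. For $\sigma=0$, it is a constant times $b$, the error of the smoother on exact data.

\begin{remark}
By the minimax theorem, maximizing $Q_R$ is dual to discarding large residuals under a spectral penalty. This is a Lagrangian form of the program of \citet{chen2021}, to whom the idea of a spectral constraint on the outliers is due. They use the solution to reweight least squares. We use the dual solution as step sizes for signs, which gives a contraction for all outlier rates below $1/2$, also in the presence of bias.
\end{remark}

To turn Theorem \ref{thm:adapt} into a risk bound, we use the following \emph{contamination model}. The pairs $(\xi_i^0,\one\{i\in\mathcal C\})$ are independent over $i$, each $\xi_i^0$ is symmetric, and
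\[
\Pp(i\in\mathcal C)\leq\varepsilon,\qquad\Pp\big(i\in\mathcal C\text{ or }|\xi_i^0|>\sigma\big)\leq\tfrac12-\gamma.
\]
We have $\xi_i=\xi_i^0$ for $i\notin\mathcal C$, while an adversary chooses $\xi_i$ for $i\in\mathcal C$. Equation \ref{eq:outlier} then holds with $O=\mathcal C\cup\{i:|\xi_i^0|>\sigma\}$.

\begin{prop}
\label{thm:risk}
In the contamination model, let $d\geq1$, $\sigma>0$, $M\geq\max(\|f\|,\sigma)$ and $h\log(nM/\sigma)\leq c\gamma^4$. For $J\geq\log_2(M/\sigma)$ and $k\geq C\gamma^{-7}\log(2M/\sigma)$,
\[
\E\|\fh_k-f\|^2\leq C\gamma^{-14}\big(b^2+\sigma^2d+n\sigma^2\varepsilon^2\big).
\]
\end{prop}
For instance, for Cauchy noise we may take $\varepsilon=0$, $\gamma=1/5$ and $\sigma$ equal to twice the scale parameter. The risk is then at most an absolute constant times the risk of the smoother under Gaussian noise of the same scale. Under adversarial contamination of Gaussian noise, a term of order $n\sigma^2\varepsilon^2$ is unavoidable already for constant signals \citep{chen2018}.

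The step sizes can be computed with the smoother as a black box, by the matrix multiplicative weights method with sketching \citep{arora2016}.

\begin{prop}
\label{thm:comp}
For $\delta\in(0,1)$, there is a randomized procedure that, with probability at least $1-\delta$, returns the diagonal of $SW_RS$ for a matrix $W_R\in\mathcal W$ that satisfies Equation \ref{eq:approx}. It uses $O\big(\gamma^{-5}\log^3(n/(\gamma\delta))\big)$ products of $S$ with a vector, and $O(n)$ further operations per product.
\end{prop}
The procedure is called $k(J+1)$ times, and its failure probabilities add to the one in Theorem \ref{thm:adapt}.

\begin{remark}
The leverage condition cannot be improved in its dependence on $n$. Let $S$ average over blocks of size $m=1/h$, let $f$ be constant on the blocks, and let $\sigma=0$ and $\Pp(i\in O)=1/4$. Then the first term in Equation \ref{eq:main} vanishes. If $m\leq\frac12\log n$, then with probability tending to one some block lies entirely in $O$, and no method can recover its value.
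\end{remark}
\begin{remark}
For KRR, the condition $h\leq h_0$ can be enforced for any kernel matrix, by deleting observations with $S_{ii}>h_0$ one at a time. Each deletion multiplies $\det(I+K/\lambda)$ by $1-S_{ii}<e^{-h_0}$, so at most $h_0^{-1}\log\det(I+K/\lambda)$ observations are deleted. The procedure does not use $y$, and the theorems apply to the remaining observations.
\end{remark}

\section{Predictions on New Data}
\label{sec:new}
Let $\Hh$ be a separable reproducing kernel Hilbert space with a measurable feature map $\varphi$, and let the $x_i$ be independent draws from a distribution $\mu$ with $\int\|\varphi\|_\Hh^2\,d\mu<\infty$. Let $\Sigma=\int\varphi\otimes\varphi\,d\mu$, and for $\rho>0$ define
\[
L_\rho(x):=\big\langle\varphi(x),(\Sigma+\rho I)^{-1}\varphi(x)\big\rangle_\Hh,\qquad\mathcal N(\rho):=\int L_\rho\,d\mu,\qquad\mathcal N_\infty(\rho):=\operatorname*{ess\,sup}L_\rho.
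\]
Suppose that $\|f_0\|_\Hh\leq B$. We run adaptive sign descent with the KRR smoother for $\lambda=n\rho$ and with $M=B\sqrt{\Tr K}$. We choose $J$ and $k$, both of order $\log(2+\Tr K/\lambda)$ for fixed $\gamma$, so that the last two terms in Equation \ref{eq:main} sum to at most $B\sqrt\lambda$. Finally, we let $\hat g\in\Hh$ be the KRR fit to the responses $\fh_k+[y-\fh_k]_{2\sigma}$.

\begin{prop}
\label{thm:new}
Let $0<\rho\leq\|\Sigma\|$ and $n\geq C\gamma^{-4}\mathcal N_\infty(\rho)\log n$, and let Equation \ref{eq:outlier} hold conditionally on the design. There is an event $\mathcal A$, determined by the design and $O$, with $\Pp(\mathcal A)\geq1-2/n$, such that:
\begin{itemize}
\item[(a)] If the contamination model holds conditionally on the design, then
\[
\E\left(\one_{\mathcal A}\|\hat g-f_0\|_{L^2(\mu)}^2\right)\leq C\gamma^{-14}\left(\rho B^2+\frac{\sigma^2\mathcal N(\rho)}n+\sigma^2\varepsilon^2\right).
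\]
\item[(b)] If $\sigma=0$, then on $\mathcal A$ we have $\|\hat g-f_0\|_{L^2(\mu)}^2\leq C\gamma^{-14}\rho B^2$, simultaneously for all $f_0$ with $\|f_0\|_\Hh\leq B$ and all values of the outliers.
\end{itemize}
\end{prop}
\begin{remark}
Let $\Hh$ be a Sobolev space of order $s>p/2$ on $[0,1]^p$, as for Mat\'ern kernels, and let $\mu$ have a density that is bounded above and below. The Gagliardo--Nirenberg inequality shows that $\mathcal N_\infty(\rho)$ is at most of order $\rho^{-p/(2s)}$. For $\sigma\leq B$, fixed $\gamma$ and large $n$, the best choice of $\rho$ in part \emph{(a)} gives the rate
\[
B^2\Big(\frac{\sigma^2}{nB^2}\Big)^{\frac{2s}{2s+p}}+B^2\Big(\frac{\log n}n\Big)^{\frac{2s}p}+\sigma^2\varepsilon^2.
\]
Apart from the logarithm, the first two terms form the minimax rate for clean Gaussian data at noise level $\sigma$ \citep{devore2025}.
\end{remark}

If we may choose where to sample, no assumption on $\mathcal N_\infty$ is needed.

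\begin{prop}
\label{thm:ku}
Let $\mu_1\geq\mu_2\geq\dots$ be the eigenvalues of $\Sigma$, let $m\geq1$, and suppose that $\rho:=\frac1m\sum_{j>m}\mu_j$ lies in $(0,\mu_1]$. Draw $n\geq C\gamma^{-4}m\log n$ independent points from the density $w=L_\rho/\mathcal N(\rho)$ with respect to $\mu$. Suppose that we observe $f_0(x_i)$, except that each value is, independently with probability at most $\frac12-\gamma$, replaced by an arbitrary number. Compute $\hat g$ with $\sigma=0$ from the features $\varphi(x_i)/\sqrt{w(x_i)}$ and the responses $y_i/\sqrt{w(x_i)}$. Then, with probability at least $1-2/n$, simultaneously for all $f_0$ with $\|f_0\|_\Hh\leq B$ and all replacements,
\[
\|\hat g-f_0\|_{L^2(\mu)}^2\leq C\gamma^{-14}\,\frac{B^2}m\sum_{j>m}\mu_j.
\]
\end{prop}
If $\rho>\mu_1$, the zero function already satisfies this bound. For fixed $\gamma$, the sample size and the error are of the same orders as in the theorem of \citet{krieg2021}, which requires all function values to be exact.

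\section{Conclusions}
We showed that a symmetric smoother with small leverages can be made robust while keeping its accuracy for every signal, at the cost of polylogarithmically many applications of the smoother. For symmetric outliers, annealing and early stopping suffice, and lose a squared logarithm. For adversarial values at random positions, adaptive step sizes lose only a constant for every fixed outlier rate below $1/2$. Convex losses with a ridge penalty, and sign descent with a step size common to all observations, cannot achieve this in general.

Several questions remain. We assumed known bounds on the noise scale and the outlier rate, and we did not consider adversarially placed outliers. The powers of $\gamma$ and the numerical constants were not optimized, and we have not evaluated the methods empirically. We also do not know whether the logarithm in Theorem \ref{thm:anneal} is needed.

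\appendix
\section{Proofs}
\label{sec:proofs}
Let $s_i$ be the $i$-th column of $S$, so that $\|s_i\|^2\leq h$ and $\sum_is_is_i^\top=S^2$. Let $\chi_1,\dots,\chi_n$ be independent uniform signs. We use four standard facts.
\begin{itemize}
\item[(F1)] Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991}. If $D_1,\dots,D_n\in[0,1]$ are independent, $\mathcal T\subset\R^n$ is bounded, and $\Phi$ is convex and increasing on $[0,\infty)$, then
\[
\E\,\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_i(D_i-\E D_i)|t_i|\Big|\Big)\leq\E\,\Phi\Big(4\sup_{t\in\mathcal T}\Big|\sum_i\chi_it_i\Big|\Big).
\]
\item[(F2)] For symmetric $n\times n$ matrices $A_i$ and $u\in\R$, we have $\E\Tr\exp(u\sum_i\chi_iA_i)\leq n\exp(u^2\|\sum_iA_i^2\|/2)$ \citep[Chapter 4]{tropp2015}.
\item[(F3)] If $V$ is uniform on $[-1,1]^n$ and $F$ is $L$-Lipschitz, then $\Pp(|F(V)-\E F(V)|>t)\leq2e^{-t^2/(2L^2)}$. This is Gaussian concentration \citep[Theorem 5.6]{boucheron2013}, since $V$ is a $1$-Lipschitz image of a standard Gaussian vector.
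\item[(F4)] Let $Z_1,\dots,Z_n$ be i.i.d.\ positive semi-definite rank-one operators with $\|Z_i\|\leq L$, whose mean $\Gamma$ satisfies $\frac12\leq\|\Gamma\|\leq1$. If $n\geq CL$, then $\Pp(\|\frac1n\sum_iZ_i-\Gamma\|>\frac12)\leq C\Tr(\Gamma)e^{-cn/L}$. This follows from Bernstein's inequality with intrinsic dimension (\citealp[Chapter 7]{tropp2015}; \citealp{minsker2017}).
\end{itemize}
The use of contraction in the next lemma is modeled on proofs of $\ell_1$ subspace embeddings, such as that of \citet{cohen2015}.

\begin{lemma}
\label{lem:unif}
Let $D_1,\dots,D_n\in[0,1]$ be independent, and let $t>0$. With probability at least $1-2n\exp(-t^2/(32h))$,
\[
\Big|\sum_i(D_i-\E D_i)\,|(Sv)_i(Sw)_i|\Big|\leq t\|v\|\|w\|\qquad\text{for all }v,w\in\R^n.
\]
\end{lemma}
\begin{proof}
Let $Z$ be the supremum of the left-hand side over the unit ball. Note that $\sum_i(s_is_i^\top)^2\preceq hS^2\preceq hI$. By (F1) and (F2), for $u>0$,
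\[
\E e^{uZ}\leq\E\exp\Big(4u\Big\|\sum_i\chi_is_is_i^\top\Big\|\Big)\leq2ne^{8u^2h}.
\]
Apply Markov's inequality with $u=t/(16h)$.
\end{proof}

\begin{lemma}
\label{lem:noise}
In the contamination model, every symmetric matrix $G$ with $\|G\|\leq1$ satisfies $\E\|G[\xi]_{2\sigma}\|^2\leq C\sigma^2(\Tr(G^2)+n\varepsilon^2)$.
\end{lemma}
\begin{proof}
The entries of $[\xi^0]_{2\sigma}$ are independent and centered, so $\E\|G[\xi^0]_{2\sigma}\|^2\leq4\sigma^2\Tr(G^2)$. With $D_i=\one\{i\in\mathcal C\}$, the vector $v=[\xi]_{2\sigma}-[\xi^0]_{2\sigma}$ satisfies $|v_i|\leq4\sigma D_i$. Hence
\[
\|Gv\|\leq4\sigma\sup_{\|w\|\leq1}\sum_iD_i|(Gw)_i|\leq4\sigma\Big(\varepsilon\sqrt n+\sup_{\|w\|\leq1}\Big|\sum_i(D_i-\E D_i)|(Gw)_i|\Big|\Big).
\]
By (F1), the last supremum has second moment at most $16\,\E\|G\chi\|^2=16\Tr(G^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:lower}]~\\
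Since $N\geq100m$, we have $a\leq m$. For part \emph{(a)}, $S$ has the eigenvalue $(m+a)/(m+a+\lambda)\geq1/(1+\sqrt m)$ on the block-wise constant vectors, and the eigenvalue $a/(a+\lambda)\leq1/\sqrt m$ on their orthogonal complement. Thus $(S^2)_{ii}\leq2/m$, $d\geq N/(4m)\geq1$ and $b=\lambda\sqrt m/(m+a+\lambda)\leq a$.

For part \emph{(b)}, with the stated probability, every block except the first contains an index $i$ with $\xi_i=Y$ and $U_i\geq1/2$, and an index $j$ with $\xi_j=-Y$. Work on this event, and suppose that $\|K\hat\alpha-f\|^2\leq m/4$. Then the mean of $K\hat\alpha$ over the first block is at least $1/2$. This mean is $m+a$ times the mean of $\hat\alpha$ over the block, so some $i_0$ in the first block has $\hat\alpha_{i_0}\geq1/(4m)$. Moreover, $\|K\hat\alpha-f\|_\infty\leq\sqrt m/2$, so the residuals $r=y-K\hat\alpha$ satisfy
\[
r_i>\sqrt m/2\geq r_{i_0}\qquad\text{and}\qquad r_j<0.
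\]
We claim that $\hat\alpha_i\geq1/(8m)$ and $\hat\alpha_j\leq0$.

In case \emph{(i)}, $K$ is invertible, so $\lambda\hat\alpha_l=U_lg_l$ for all $l$, with $g_l\in\partial\ell(r_l)$. Subgradients are monotone, so $g_i\geq g_{i_0}\geq\lambda\hat\alpha_{i_0}$ and $g_j\leq0$, which gives the claim. In case \emph{(ii)}, $r$ is a subgradient of $\lambda\|\cdot\|_\infty$ at $\hat\alpha$, so $\hat\alpha_i=-\hat\alpha_j=\|\hat\alpha\|_\infty$. In case \emph{(iii)}, let $t$ be the sum of the step sizes used. All iterates have predictions bounded by $2mt<Y$, so the residuals at $i$ and $j$ never change sign, and $\hat\alpha_i=-\hat\alpha_j=t=\|\hat\alpha\|_\infty$.

It follows that $(K\hat\alpha)_i-(K\hat\alpha)_j=a(\hat\alpha_i-\hat\alpha_j)\geq a/(8m)$, while $f_i=f_j=0$. Summing over the blocks,
\[
\|K\hat\alpha-f\|^2\geq(N-1)\frac{a^2}{128m^2}=\frac{100}{128}\cdot\frac{N-1}N\,m>\frac m4,
\]
which is a contradiction.
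\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anneal}]~\\
Let $\kappa=q/8$, so that $\tau_{k+1}=(1-\kappa/2)\tau_k$. The bound on $k^*$ is immediate, and $\tau_k\geq2\sigma$ for $k<k^*$.

By symmetry, we may write $\xi_i=\chi_i|\xi_i|$ with signs that are independent of $|\xi|$. Then $V:=\chi\circ U$ is uniform on $[-1,1]^n$ and independent of $|\xi|$. Fix $|\xi|$. With $V_i^\pm$ denoting the positive and negative parts of $V_i$, define
\[
\Psi_k^V(x)_i:=x_i+V_i^+\big[|\xi_i|-x_i\big]_{\tau_k}+V_i^-\big[-|\xi_i|-x_i\big]_{\tau_k}=x_i+U_i[\xi_i-x_i]_{\tau_k}.
\]
The error $e_k=\fh_k-f$ and the signal-free iteration $u_k=u_k(V)$ are given by
\[
e_{k+1}=S\Psi_k^V(e_k)-(I-S)f,\quad e_0=-f,\qquad\qquad u_{k+1}=S\Psi_k^V(u_k),\quad u_0=0.
\]

\emph{Step 1: contraction.} Directly from the definition,
\begin{equation}
\label{eq:psi}
\Psi_k^{-V}(-x)=-\Psi_k^V(x),\qquad\|\Psi_k^V(x)-\Psi_k^{V'}(x)\|\leq\tau_k\|V-V'\|.
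\end{equation}
Furthermore, $\Psi_k^V(x)-\Psi_k^V(x')=(I-D)(x-x')$ for a diagonal matrix $0\preceq D\preceq I$, so $\Psi_k^V$ is nonexpansive. Let $D^0=\diag(|V_i|\one\{|\xi_i|\leq\sigma\})$ and
\[
\mathcal G_0:=\big\{V:\ \|S(I-D^0)S\|\leq1-q/4\big\}.
\]
Averaging over both $\xi$ and $U$, we have $\E D^0\succeq(q/2)I$. Lemma \ref{lem:unif}, with $v=w$ and $t=q/4$, therefore gives $\Pp(V\notin\mathcal G_0)\leq2n\exp(-q^2/(512h))$.

If $k<k^*$ and $\|x\|_\infty,\|x'\|_\infty\leq\tau_k/2$, then no clipping occurs at the indices with $|\xi_i|\leq\sigma$, so we may take $D\succeq D^0$. For $V\in\mathcal G_0$, it follows that $\|S(I-D)\|^2=\|S(I-D)^2S\|\leq1-q/4$, and thus
\begin{equation}
\label{eq:contr}
\|S\Psi_k^V(x)-S\Psi_k^V(x')\|\leq(1-\kappa)\|x-x'\|.
\end{equation}

\emph{Step 2: the signal-free iteration stays below the threshold.} Let
\[
\mathcal G_k:=\big\{V\in\mathcal G_0:\ \|u_l(V)\|_\infty\leq\tau_l/4\text{ for all }l\leq k\big\}.
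\]
By Equation \ref{eq:psi}, each $u_l$ is an odd function of $V$, so $\mathcal G_k=-\mathcal G_k$. Let $k<k^*$ and $V,V'\in\mathcal G_k$. For $l<k$, Equations \ref{eq:psi} and \ref{eq:contr} give
\[
\|u_{l+1}(V)-u_{l+1}(V')\|\leq(1-\kappa)\|u_l(V)-u_l(V')\|+\tau_l\|V-V'\|.
\]
Since
\begin{equation}
\label{eq:rec}
(1-\kappa)\frac{2\tau_l}\kappa+\tau_l=\frac{2\tau_{l+1}}\kappa,
\end{equation}
induction yields $\|u_k(V)-u_k(V')\|\leq(2\tau_k/\kappa)\|V-V'\|$. Hence the coordinate $(u_{k+1})_j=\langle s_j,\Psi_k^V(u_k)\rangle$ is Lipschitz on $\mathcal G_k$ with constant $L=3\sqrt h\,\tau_k/\kappa$.

Extend this coordinate from $\mathcal G_k$ to an $L$-Lipschitz function $F$ on the cube. The function $(F(V)-F(-V))/2$ is $L$-Lipschitz, has mean zero, and equals $(u_{k+1})_j$ on $\mathcal G_k$. By (F3) with $t=\tau_{k+1}/4$ and a union bound over $j$,
\[
\Pp\big(V\in\mathcal G_k\setminus\mathcal G_{k+1}\ \big|\ |\xi|\big)\leq2n\exp(-\kappa^2/(400h)).
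\]
The event $\mathcal G:=\{V\in\mathcal G_{k^*}\}$ thus satisfies $\Pp(\mathcal G^c)\leq2n(k^*+1)\exp(-cq^2/h)$.

\emph{Step 3: the size of the signal-free iteration.} On $\mathcal G$, Equation \ref{eq:contr} with $x'=0$ gives
\[
\|u_{k+1}\|\leq(1-\kappa)\|u_k\|+\|S(U\circ[\xi]_{\tau_k})\|.
\]
The last term has second moment at most $\tau_k^2d$, because the entries of $U\circ[\xi]_{\tau_k}$ are independent, centered and bounded by $\tau_k$. By Minkowski's inequality and Equation \ref{eq:rec},
\[
\big(\E\one_{\mathcal G}\|u_{k^*}\|^2\big)^{1/2}\leq2\tau_{k^*}\sqrt d/\kappa\leq4\sigma\sqrt d/\kappa.
\]

\emph{Step 4: the effect of the signal.} Work on $\mathcal G$, and let $\Delta_k=\|e_k-u_k\|$. We always have $\Delta_{k+1}\leq\Delta_k+b$. If $k<k^*$ and $\Delta_k\leq\tau_k/4$, then $\|e_k\|_\infty\leq\tau_k/2$, and Equation \ref{eq:contr} gives $\Delta_{k+1}\leq(1-\kappa)\Delta_k+b$.

Let $k_1$ be the smaller of $k^*$ and the first $k$ with $\tau_k<8b/\kappa$. We have $\Delta_0\leq M=\tau_0/4$, and $(1-\kappa)\tau_k/4+b\leq\tau_{k+1}/4$ for $k<k_1$. By induction, $\Delta_{k_1}\leq\tau_{k_1}/4$. If $k_1=k^*$, this gives $\Delta_{k^*}\leq\sigma/2$. Otherwise, $2\sigma\leq\tau_{k^*-1}\leq\tau_{k_1}<8b/\kappa$, so $k^*-k_1\leq1+(2/\kappa)\log(4b/(\kappa\sigma))$, and $\Delta_{k^*}\leq2b/\kappa+(k^*-k_1)b$. In both cases,
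\[
\Delta_{k^*}\leq\frac\sigma2+\frac{Cb}q\log\Big(2+\frac b{q\sigma}\Big).
\]

Finally, we always have $\|\fh_{k^*}\|\leq\sqrt n\sum_k\tau_k\leq CM\sqrt n/q$. Since $h\geq d/n\geq1/n$, the leverage condition implies $1/q\leq\sqrt n$, and, for a small enough constant in that condition, $\Pp(\mathcal G^c)\leq C\sigma^2/(nM^2)$. Hence $\mathcal G^c$ contributes at most $C\sigma^2/q^2$ to the risk. Combining this with Steps 3 and 4, and using $d\geq1$, proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]~\\
By Lemma \ref{lem:unif} with $D_i=\one\{i\in O\}$ and $t=\theta$, with the stated probability,
\begin{equation}
\label{eq:event}
\sum_{i\in O}|(Sv)_i(Sw)_i|\leq\big(\tfrac12-\gamma\big)\sum_{i=1}^n|(Sv)_i(Sw)_i|+\theta\|v\|\|w\|\qquad\text{for all }v,w.
\end{equation}
The rest of the proof is deterministic. Consider one iteration. Let $e=f-\fh_k$, so that $r=e+\xi$ and $\|e\|\leq2M$, and let $g=\omega\circ\sgn(r)$. Note that $\|g\|\leq\|\omega\|\leq R$.

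We can write $[r]_{2\sigma}=[\xi]_{2\sigma}+De$, where $D$ is diagonal with entries in $[0,1]$, and
\begin{equation}
\label{eq:D}
D_{ii}|e_i|\geq\min(|e_i|,\sigma)\qquad\text{for }i\notin O.
\end{equation}
Let $\zeta=f-S(f+[\xi]_{2\sigma})$, $x=(I-D)e$ and $P=\sum_iD_{ii}e_i^2$, so that $\|De\|^2\leq P$ and $\|x\|^2\leq\|e\|^2-P$. Since $f$ lies in the ball onto which we project, Equation \ref{eq:ssd} gives
\begin{equation}
\label{eq:step}
\|f-\fh_{k+1}\|\leq\|S(x-\eta g)\|+\|\zeta\|.
\end{equation}
We will show that, with $R_0:=2^{1-J}M$ and $c_\gamma:=\eta\gamma^2/16$,
\begin{equation}
\label{eq:goal}
\|S(x-\eta g)\|\leq\max\big((1-c_\gamma)\|e\|,\ 2R_0\big).
\end{equation}
By induction, Equations \ref{eq:step} and \ref{eq:goal} imply $\|f-\fh_k\|\leq(1-c_\gamma)^kM+2R_0+\|\zeta\|/c_\gamma$. Since $c_\gamma$ is a constant times $\gamma^7$, this is the theorem.

\emph{Step 1: accepted step sizes overlap with the error.} Suppose that some scale is accepted. Applying Equation \ref{eq:event} with $v=w$ to the eigenvectors of $W_R$ gives $\sum_{i\in O}\omega_i^2\leq(\frac12-\gamma+\theta)R^2$. For $i\notin O$, we have $(|r_i|-\sigma)_+\leq|e_i|$, and $\min(\omega_i^2,4e_i^2)\leq2\omega_i|e_i|$. Therefore
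\[
\tfrac12R^2\leq R^2Q_R(W_R)\leq\big(\tfrac12-\gamma+\theta\big)R^2+2\sum_i\omega_i|e_i|.
\]
Using $\theta\leq\gamma/2$, and then the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:overlap}
\sum_i\omega_i|e_i|\geq\frac{\gamma R^2}4,\qquad R\leq\frac{4\|e\|}\gamma.
\end{equation}
These inequalities also hold when $R=0$. In particular, $\eta\|g\|\leq\theta^2\|e\|/8$. This proves Equation \ref{eq:goal} when $\|e\|<R_0$, so from now on we assume that $\|e\|\geq R_0$.

\emph{Step 2: the case $\max(\sqrt P,\|e-Se\|)\geq\theta\|e\|$.} Since $S^2+(I-S)^2\preceq I$,
\[
\|Sx\|^2\leq\|e\|^2-P-\|x-Sx\|^2.
\]
Moreover, $\|e-Se\|\leq\|x-Sx\|+\sqrt P$, so $P+\|x-Sx\|^2\geq\max(P,\frac12\|e-Se\|^2)\geq\frac12\theta^2\|e\|^2$. Hence $\|Sx\|\leq(1-\theta^2/4)\|e\|$, and $\|S(x-\eta g)\|\leq(1-\theta^2/8)\|e\|$. Since $c_\gamma\leq\theta^2/8$, Equation \ref{eq:goal} follows.

In the remaining steps, we assume that
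\begin{equation}
\label{eq:case2}
\sqrt P<\theta\|e\|\qquad\text{and}\qquad\|e-Se\|<\theta\|e\|.
\end{equation}

\emph{Step 3: a scale comparable to the error is accepted.} Let $\mathcal I=\{i\notin O:|e_i|\geq4\sigma\}$. By Equation \ref{eq:D}, the other indices outside $O$ contribute at most $4P\leq4\theta^2\|e\|^2$ to $\|e\|^2$. By Equations \ref{eq:event} and \ref{eq:case2},
\[
\sum_{i\in O}e_i^2\leq\Big(\sqrt{\tfrac12-\gamma+\theta}+\theta\Big)^2\|e\|^2\leq\big(\tfrac12-\gamma+3\theta+\theta^2\big)\|e\|^2.
\]
Thus $\sum_{i\in\mathcal I}e_i^2\geq(\frac12+\gamma-4\theta)\|e\|^2$. For $i\in\mathcal I$, we have $2(|r_i|-\sigma)_+\geq2|e_i|-4\sigma\geq|e_i|$.

Let $R'\leq\|e\|$ and $W=ee^\top/\|e\|^2$. Using $\min(z^2,e_i^2)\geq e_i^2-2|e_i||e_i-z|$,
\[
Q_{R'}(W)\geq\frac1{\|e\|^2}\sum_{i\in\mathcal I}\min\big((Se)_i^2,e_i^2\big)\geq\frac12+\gamma-6\theta\geq\frac12+\frac\gamma2.
\]
By Equation \ref{eq:approx}, every scale $R'\leq\|e\|$ in the grid is accepted. Since $R_0\leq\|e\|\leq2M$, the selected scale satisfies $R\geq\|e\|/2$.

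\emph{Step 4: the sign step reduces the error.} Let $v$ be a centered Gaussian vector with covariance $R^2W_R$. Then $\E|(Sv)_i|=\sqrt{2/\pi}\,\omega_i$ and $\E\|v\|\leq R$. Taking the expectation of Equation \ref{eq:event}, with $w=e$,
\[
\sum_{i\in O}\omega_i|(Se)_i|\leq\big(\tfrac12-\gamma\big)\sum_i\omega_i|(Se)_i|+\sqrt{\pi/2}\,\theta R\|e\|.
\]
By Equation \ref{eq:case2}, replacing $Se$ with $e$ changes each of the two sums by at most $\theta R\|e\|$. Hence
\[
\sum_{i\in O}\omega_i|e_i|\leq\big(\tfrac12-\gamma\big)\sum_i\omega_i|e_i|+3\theta R\|e\|.
\]
If $i\notin O$ and $|e_i|>\sigma$, then $\sgn(r_i)=\sgn(e_i)$. By Equation \ref{eq:D}, the indices $i\notin O$ with $|e_i|\leq\sigma$ contribute at most $R\sqrt P\leq\theta R\|e\|$ to $\sum_i\omega_i|e_i|$. Also, $|\langle De,g\rangle|\leq\theta R\|e\|$. Together,
\begin{align*}
\langle x,g\rangle&\geq\sum_i\omega_i|e_i|-2\sum_{i\in O}\omega_i|e_i|-3\theta R\|e\|
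\geq2\gamma\sum_i\omega_i|e_i|-9\theta R\|e\|\\
&\geq\frac{\gamma^2R^2}2-18\theta R^2=0.32\,\gamma^2R^2,
\end{align*}
where we used Equation \ref{eq:overlap} and $\|e\|\leq2R$. Since $\eta\leq\gamma^2/10$,
\[
\|x-\eta g\|^2\leq\|e\|^2-0.64\,\eta\gamma^2R^2+\eta^2R^2\leq\|e\|^2-\tfrac12\eta\gamma^2R^2\leq\big(1-\tfrac18\eta\gamma^2\big)\|e\|^2.
\]
As $\|S\|\leq1$, this proves Equation \ref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:risk}]~\\
On the event in Theorem \ref{thm:adapt}, the choices of $J$ and $k$ give
\[
\|\fh_k-f\|\leq C\gamma^{-7}\big(b+\|S[\xi]_{2\sigma}\|\big)+5\sigma.
\]
Apply Lemma \ref{lem:noise} with $G=S$. Outside this event, $\|\fh_k-f\|\leq2M$, which contributes at most $8nM^2\exp(-c\gamma^4/h)\leq\sigma^2$ to the risk. Finally, $\sigma^2\leq\sigma^2d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:comp}]~\\
Let $\beta=\gamma/8$ and $T=\lceil64\gamma^{-2}\log n\rceil$. For $t=1,\dots,T$, set
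\[
Y_t=\beta\sum_{l<t}G_l,\qquad W_t=\frac{e^{Y_t}}{\Tr e^{Y_t}},
\]
where the matrices $0\preceq G_l\preceq I$ are defined below. The Golden--Thompson inequality and the bound $e^{\beta G_t}\preceq I+(\beta+\beta^2)G_t$ give $\log\Tr e^{Y_{t+1}}\leq\log\Tr e^{Y_t}+\beta\Tr(G_tW_t)+\beta^2$. Summing over $t$, we obtain, for every $W\in\mathcal W$,
\begin{equation}
\label{eq:regret}
\frac1T\sum_t\Tr\big(G_t(W-W_t)\big)\leq\beta+\frac{\log n}{\beta T}\leq\frac\gamma4.
\end{equation}

We do not compute $W_t$. Since $0\preceq Y_t\preceq\beta TI$, a Taylor polynomial $H_t$ of $e^{Y_t/2}$ of degree $O(\gamma^{-1}\log n)$ satisfies $(1-\gamma/40)e^{Y_t}\preceq H_t^2\preceq e^{Y_t}$. Draw a new standard Gaussian matrix $Z_t$ with $n$ rows and $\lceil C\gamma^{-2}\log(nT/\delta)\rceil$ columns, and let $\tilde W_t$ be $H_tZ_tZ_t^\top H_t$ divided by its trace.

By the chi-squared tail bound, with probability at least $1-\delta/T$, multiplication by $Z_t^\top$ preserves the squared norms of all columns of $H_t$ and of $H_tS$, up to a common scaling and factors in $[1-\gamma/40,1+\gamma/40]$. In that case,
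\begin{equation}
\label{eq:sketch}
(S\tilde W_tS)_{ii}\geq(1-\gamma/4)(SW_tS)_{ii}\qquad\text{for all }i.
\end{equation}
Let $G_t=SD_tS$, where $D_t$ is diagonal with entries $\one\{(S\tilde W_tS)_{ii}<4(|r_i|-\sigma)_+^2/R^2\}$. This is a supergradient of $Q_R$ at $\tilde W_t$. By Equation \ref{eq:sketch},
\[
Q_R(W)\leq Q_R(\tilde W_t)+\Tr\big(G_t(W-\tilde W_t)\big)\leq Q_R(\tilde W_t)+\Tr\big(G_t(W-W_t)\big)+\gamma/4.
\]
By Equation \ref{eq:regret}, the best of the matrices $\tilde W_t$ satisfies Equation \ref{eq:approx}.

The diagonal of $S\tilde W_tS$, and thus $Q_R(\tilde W_t)$, is obtained from $H_tZ_t$ and $SH_tZ_t$. Since $Y_t=\beta S(\sum_{l<t}D_l)S$, a product with $Y_t$ costs two products with $S$. Multiplying the number of rounds, the number of columns and the degree gives the stated count.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:new}]~\\
Let $A=\sum_i\varphi(x_i)\otimes\varphi(x_i)+\lambda I$ and $\|g\|_A^2=\langle g,Ag\rangle_\Hh=\sum_ig(x_i)^2+\lambda\|g\|_\Hh^2$. Apply (F4) with
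\[
Z_i=(\Sigma+\rho I)^{-1/2}\big(\varphi(x_i)\otimes\varphi(x_i)\big)(\Sigma+\rho I)^{-1/2}.
\]
Here $L=\mathcal N_\infty(\rho)$, $\Tr\Gamma=\mathcal N(\rho)\leq n$, and $\|\Gamma\|\geq1/2$ since $\rho\leq\|\Sigma\|$. With probability at least $1-1/n$, we obtain $n(\Sigma+\rho I)\preceq2A$. On this event,
\begin{equation}
\label{eq:design}
\|g\|_{L^2(\mu)}^2\leq\frac2n\|g\|_A^2\quad\text{for all }g\in\Hh,\qquad S_{ii}=\langle\varphi(x_i),A^{-1}\varphi(x_i)\rangle_\Hh\leq\frac2nL_\rho(x_i).
\end{equation}
In particular, $h\leq2\mathcal N_\infty(\rho)/n$, so the event in Theorem \ref{thm:adapt} has conditional probability at least $1-1/n$. Let $\mathcal A$ be the intersection of the two events. Note that $\|f\|\leq B\sqrt{\Tr K}=M$.

Let $\mathsf Tv=A^{-1}\sum_iv_i\varphi(x_i)$ be the KRR fit to a vector $v$. Then $\|\mathsf Tv\|_A=\|S^{1/2}v\|\leq\|v\|$, and
\[
b\leq\|\mathsf Tf-f_0\|_A=\|\lambda A^{-1}f_0\|_A\leq B\sqrt\lambda.
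\]
With $e$ and $D$ as in the proof of Theorem \ref{thm:adapt}, we have $\fh_k+[y-\fh_k]_{2\sigma}=f+[\xi]_{2\sigma}-(I-D)e$. Hence, on $\mathcal A$,
\[
\|\hat g-f_0\|_A\leq B\sqrt\lambda+\|S^{1/2}[\xi]_{2\sigma}\|+\|e\|\leq C\gamma^{-7}\big(B\sqrt\lambda+\|S^{1/2}[\xi]_{2\sigma}\|\big),
\]
where the second inequality is Theorem \ref{thm:adapt}. Together with Equation \ref{eq:design} and $\lambda=n\rho$, this proves part \emph{(b)}. For part \emph{(a)}, apply Lemma \ref{lem:noise} with $G=S^{1/2}$, conditionally on the design. By Equation \ref{eq:design}, $\Tr S\leq\frac2n\sum_iL_\rho(x_i)$, and the right-hand side has expectation $2\mathcal N(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:ku}]~\\
The function $w$ vanishes only where $\varphi$ does. Under the distribution $w\,d\mu$, the features $\varphi/\sqrt w$ therefore have the same covariance operator $\Sigma$, and $\langle g,\Sigma g\rangle_\Hh=\|g\|_{L^2(\mu)}^2$. Their leverage function is constant and equal to
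\[
\mathcal N(\rho)=\sum_j\frac{\mu_j}{\mu_j+\rho}\leq m+\frac1\rho\sum_{j>m}\mu_j=2m.
\]
The rescaled responses outside $O$ are the exact inner products of $f_0$ with the rescaled features. The proof of Proposition \ref{thm:new} uses only the features and their covariance operator, so its part \emph{(b)} applies and gives the claim.
\end{proof}

\end{document}
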